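# Weighting with an unknown dispersion function: an oracle inequality for arbitrary regression classes and designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting by an estimated dispersion function is usually justified in two steps. The regression function is estimated well enough to produce residuals, and the dispersion function is then estimated well enough to be treated as known. Both steps need conditions on the model, the design and the range of the variances. We give a theory of weighting that uses neither step.

The regression function lies in an arbitrary known class, and the design is arbitrary. The errors are independent, centered and sub-exponential, and the dispersion follows a correctly specified model of entropy $V$. Our benchmark for estimating a functional is the smallest sum of worst-case bias and standard deviation of an affine estimator that knows the dispersion, with two modifications. The design is randomly thinned by a constant factor, with a compensating reduction of the variances, and an adversary deletes $K\ge CV$ observations. We construct an estimator whose root mean squared error, outside an event of probability $e^{-V}$, is at most $1+14\eta+CV/\sqrt K$ times this benchmark. Here $\eta$ is the accuracy at which entropy is measured, and $C$ and the thinning factor depend only on $\eta$ and the error tails. In the worst case, the term $V/\sqrt K$ is sharp up to a logarithm and the thinning cannot be omitted. The estimator is randomized and is not computationally practical.

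**Key words:** Affine minimax estimation; Dispersion function; Heteroscedasticity; Oracle inequality; Partially linear model; Single-index model; Weighted least squares.

## 1 Introduction

When the variability of a response changes with the covariates, the observations should not count equally. Consider the location-dispersion model

$$Y_i=m(x_i)+\sigma(x_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors have mean zero and variance one. We wish to estimate a functional $\theta(m)$, such as a coefficient in a partially linear model or the value of $m$ at a point. For known $\sigma$ there is a general solution. If $\theta$ is linear, $m$ ranges over a convex class and the errors are normal, an affine estimator is minimax up to a small constant factor (Donoho, 1994; see also Armstrong and Kolesár, 2018). We ask how much of this accuracy survives when only a model for $\sigma$ is available.

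Van Keilegom and Wang (2008) proposed semiparametric dispersion models, within a framework that does not prescribe the form of $m$ or $\sigma$. One of their main motivations was more efficient estimation of the regression parameter. They left open whether estimated weights can replace the true ones in general semiparametric models, and what the weights gain in theory (their Remark 3.4 and Section 7).

Asymptotic answers are available for linear models (Carroll, 1982; Robinson, 1987), partially linear models (Schick, 1996; Härdle, Liang and Gao, 2000; Ma, Chiou and Wang, 2006) and regular conditional moment models (Ai and Chen, 2003). Chaudhuri and Renault (2023) and Young and Shah (2024) choose weights by minimizing an estimated sandwich variance. Baby et al. (2023) obtain near-optimal finite-sample rates for a linear model with Gaussian covariates and $\sigma(x)=|\beta^Tx|$. Chierichetti et al. (2014), Compton and Valiant (2024) and Compton and Schramm (2026) study location or linear models with unstructured variances, where the known-variance accuracy is in general out of reach.

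A general theory faces three obstacles. First, a rough regression function impairs the estimation of $\sigma$ (Wang et al., 2008), and in a general class neither function need be estimable. Second, when the ratio of the variances is large, one underestimated variance can ruin a weighted average. Third, the obvious protection, trimming large residuals, creates bias when the errors are skewed.

Theorem 3.1 overcomes these obstacles for mean regression with sub-exponential errors. Up to a thinning of the design by a constant factor, a correct dispersion model of entropy $V$ is as good as a known dispersion function after the loss of order $V^2$ observations. The comparison is with affine estimators, and its leading constant can be taken arbitrarily close to one. There is no condition on the regression class, the design, the leverages or the symmetry of the errors. The range of $\sigma$ enters only through $V$. Theorems 3.2 and 3.3 show that, in this generality, neither the exponent two nor the thinning can be avoided.

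The main idea is to test only those features of the dispersion that matter. If $\theta$ can be estimated from a typical random subset of the design, then differences of such estimators are almost free of $m$. Whenever these differences reveal that a candidate dispersion is too small, exponentially many nearly orthogonal ones do so, and this yields a test with exponentially small errors. A convexity argument then handles the few observations about which the tests are silent.

Several ingredients are borrowed:

- Selection by pairwise tests is classical (see Birgé, 2006).
- Min–max combinations of pairwise affine estimators appear in Juditsky and Nemirovski (2020).
- Oracles deprived of their best observation appear in Chierichetti et al. (2014).
- Lemma A.1 is a form of Talagrand's (1995) inequality for the two-point space.
- Lemma A.2 combines a second moment bound with concentration, as in Frieze (1990).
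- Theorem 3.2 adapts the contamination idea of Huber (1964).

Section 2 introduces the benchmark and the estimator. Section 3 states the results, Section 4 applies them, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Estimation with an unknown dispersion function

### 2.1 The model and the oracle

The design is fixed, and a random design is handled by conditioning. We identify functions with their vectors of values on the design. The function $m$ belongs to a known nonempty class $\mathcal M$, and $\theta:\mathcal M\to\mathbb R$ is any functional. The dispersion model is represented by a finite set $\Sigma\subset(0,\infty)^n$ with at most $e^V$ elements, where $V\ge1$.

For $a\in\mathbb R^n$, put

$$\operatorname{bias}(a)=\inf_{c\in\mathbb R}\sup_{m\in\mathcal M}|c+a^Tm-\theta(m)|.$$

This is half the oscillation of $a^Tm-\theta(m)$ over $\mathcal M$, so it is convex and lower semicontinuous in $a$. When it is finite, let $\hat\theta_a=c+a^TY$ with the optimal $c$. Write $h(u)$ and $u(Y)$ for the corresponding bias and statistic when $\theta$ is replaced by zero. Then $h$ is absolutely homogeneous, and

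$$\Big|u(Y)-\sum_iu_i\sigma_i\varepsilon_i\Big|\le h(u),\qquad h(a-a')\le\operatorname{bias}(a)+\operatorname{bias}(a').\tag{2.1}$$

For a positive vector $s$, let $\|a\|_s^2=\sum_is_i^2a_i^2$ and $|a|_s=\max_is_i|a_i|$. Thus $\|a\|_\sigma$ is the standard deviation of $\hat\theta_a$. Inequalities and maxima $s\vee t$ of vectors are coordinatewise. A *$\rho$-thinning* of a set keeps each element independently with probability $\rho$.

Let $I$ be a $\rho$-thinning of $\{1,\dots,n\}$. Call a pair $(b,v)$ of nonnegative numbers *attainable* if, with probability at least $1/2$, the following holds: for every set $T$ of at most $K$ indices, some $a$ supported on $I\setminus T$ satisfies

$$\operatorname{bias}(a)\le b,\qquad \rho\|a\|_\sigma^2\le v^2.\tag{2.2}$$

Fix a limit $\bar b\in[0,\infty]$ on the bias to be tolerated. Unless stated otherwise, $\bar b=\infty$. Our benchmark is

$$r_{\rho,K}(\sigma)=\min\{b+v:(b,v)\text{ is attainable},\ b\le\bar b\},$$

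with $\min\emptyset=\infty$. The set of attainable pairs is closed, so the minimum exists.

The ordinary affine oracle is $r_{1,0}$. The factor $\rho$ in (2.2) compensates for thinning, as if each retained design point were observed $1/\rho$ times. In the regular problem of Section 4.1, the thinning costs nothing to first order.

### 2.2 A motivating example

The following informal calculation explains the order $V^2$. Let $Y_i=\theta+\sigma_i\varepsilon_i$, where $\sigma_i=1$ except at $j$ unknown indices, at which it is very large. Then $V$ is about $j\log(n/j)$, and the oracle has error about $n^{-1/2}$.

An observation with a very large variance may nevertheless fall close to $\theta$ with probability $1/2$. It may also fall on the same side of $\theta$ whenever it does so. Such observations cannot be recognized, and together they shift the estimate by order $j/n$. This is negligible only if $j^2\ll n$.

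### 2.3 Construction of the estimator

Fix $0<\eta\le1/40$ and a bound $\kappa$ on the error tails, as in (A1) below. Let $\gamma=\gamma(\eta,\kappa)$ be the constant of Lemma A.2, and let $L$ be the smallest even integer with $L\ge4/(\gamma\eta)$. Put

$$\rho=(1-\eta)^2/L,\qquad k=\lceil C_0V\rceil,$$

where $C_0=C_0(\eta,\kappa)$ is sufficiently large. We require $K\ge200k$.

For $s,t\in\Sigma$, a vector $u$ is an *$(s,t)$-witness* if

$$\|u\|_t=1,\qquad\|u\|_s\le1-8\eta,\qquad|u|_{s\vee t}\le k^{-1/2},\qquad h(u)\le\gamma\sqrt k.$$

A set of indices is *$(s,t)$-clean* if it supports no witness. Subsets of clean sets are clean, and every set is $(s,s)$-clean. By homogeneity, every $u$ supported on an $(s,t)$-clean set satisfies

$$\|u\|_t\le\max\Big\{\frac{\|u\|_s}{1-8\eta},\ \sqrt k\,|u|_{s\vee t},\ \frac{h(u)}{\gamma\sqrt k}\Big\}.\tag{2.3}$$

**Step 1 (splitting).** Assign each index independently to a training set $A$ with probability $\eta$, or to one of the blocks $B_1,\dots,B_L$, each with probability $p=(1-\eta)/L$. Call the sets $B_{2l-1}\cup B_{2l}$ *double blocks*.

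**Step 2 (testing).** Consider each pair $(s,t)$ for which a $\gamma$-thinning of $A$ supports a witness with probability at least $1/2$. Test $s$ against $t$ as in Lemma A.2, using only $Y_A$. A candidate $s$ *survives* if no test rejects it.

**Step 3 (selection).** Say that $(b,v)$ is *certified* for $s$ if, for every $l$ and every $|T|\le K/2$, some $a$ supported on $B_l\setminus T$ has $\operatorname{bias}(a)\le b$ and $\|a\|_s\le\sqrt L\,v$. Choose a survivor $\hat s$ and a pair $(\hat b,\hat v)$ certified for it, so as to minimize $\hat b+\hat v$ subject to $\hat b\le\bar b$. If there is no such choice, return $\hat\theta=0$.

**Step 4 (stabilization).** In block $l$, let $Q(T)$ be the minimum of $\|a\|_{\hat s}^2$ over vectors supported on $B_l\setminus T$ with bias at most $\hat b$. Put $N=\lfloor K/(200k)\rfloor$. Start from $T_0=\emptyset$. As long as adding at most $100k$ indices to $T_0$ can increase $Q$ by more than $L\hat v^2/N$, add them. Certification forces this to stop after at most $N-1$ additions.

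Let $a^*$ attain $Q(T_0)$, and let $\mathcal A_l$ be the compact convex set of vectors supported on $B_l\setminus T_0$ with

$$\operatorname{bias}(a)\le\hat b,\qquad\|a\|_{\hat s}\le\sqrt L\,\hat v,\qquad\|a-a^*\|_{\hat s}\le\hat v\sqrt{L/N}.$$

**Step 5 (combination).** Call $t\in\Sigma$ *compatible* if every double block can be made $(\hat s,t)$-clean by deleting at most $k$ indices. Fix such deletions, and let $T_t$ be their union. Note that $\hat s$ is compatible.

For compatible $t,t'$, let $a_l(t,t')=a_l(t',t)$ minimize $|a|_{\hat s\vee t\vee t'}$ over the members of $\mathcal A_l$ that vanish on $T_t\cup T_{t'}$. Such members exist by Lemma A.3. With $t,t'$ ranging over the compatible candidates, define

$$\hat\theta=\frac1L\sum_{l=1}^L\ \min_t\max_{t'}\ \hat\theta_{a_l(t,t')}.\tag{2.4}$$

## 3 Main results

### 3.1 Assumptions

**(A1)** The errors are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2=1$ and $E\exp(|\varepsilon_i|/\kappa)\le2$.

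**(A2)** Some $t^*\in\Sigma$ satisfies $\sigma\le t^*\le(1+\eta)\sigma$.

The error laws are unknown and may depend on $i$. By (A2), we may take for $V$ any bound on the sup-norm entropy of the model for $\log\sigma$ on the design, at accuracy $\frac12\log(1+\eta)$. One may enlarge $V$ to obtain a higher confidence level.

### 3.2 The oracle inequality

**Theorem 3.1** *There is a constant $C$, depending only on $\eta$ and $\kappa$, with the following property. Let the design, $\mathcal M$, $\theta$ and $\bar b$ be arbitrary, and let $K\ge CV$ be an integer. Assume (A1), (A2), $m\in\mathcal M$ and $r_{\rho,K}(\sigma)<\infty$. Then there is an event $\mathcal E$ of probability at least $1-e^{-V}$ such that*

$$\big[E\{(\hat\theta-\theta(m))^21_{\mathcal E}\}\big]^{1/2}\le\Big(1+14\eta+\frac{CV}{\sqrt K}\Big)\,r_{\rho,K}(\sigma).\tag{3.1}$$

*More precisely, put $\Delta=\eta\hat b+CV\hat v/\sqrt K$. There is a vector $\hat a$, determined by $t^*$, the split and $Y_A$, and vanishing on $A$, such that on $\mathcal E$*

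$$\hat b+\hat v\le(1+3\eta)\,r_{\rho,K}(\sigma),\tag{3.2}$$

$$\Big|\hat\theta-\theta(m)-\sum_i\hat a_i\sigma_i\varepsilon_i\Big|\le\hat b+\Delta,\tag{3.3}$$

$$\|\hat a\|_\sigma\le(1+10\eta)\hat v+\Delta,\qquad|\hat a|_\sigma\le\Delta.\tag{3.4}$$

**Remark 3.1.** Given the split and $Y_A$, the sum in (3.3) has independent centered terms. Hence $\hat b$ and $\hat v$ serve as a bias bound and a standard error, up to the corrections in (3.3) and (3.4). The theorem makes no claim that $\hat s$ is close to $\sigma$.

### 3.3 Lower bounds

The first result makes Section 2.2 rigorous within a single-index dispersion model.

**Theorem 3.2** *Let $1\le j\le n/4$. There are a design in $\mathbb R^{2j+1}$, a known nondecreasing two-valued function $g$ and a set of indices $\beta$ for which the model $Y_i=\theta+g(\beta^Tx_i)\varepsilon_i$, $\theta\in\mathbb R$, has the following properties.*

*(i) There are at most $e^V$ dispersion vectors, with $V=j\log(en/j)$. Each satisfies $r_{\rho,K}(\sigma)\le2/\sqrt n$ whenever $0<\rho\le1$ and $1\le K\le\rho n/4$.*

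*(ii) For every estimator $\tilde\theta$ there are $\theta$, $\beta$ and errors satisfying (A1) with $\kappa=5$ such that $P\{|\tilde\theta-\theta|\ge j/(8n)\}\ge1/4$.*

Fix $\rho$ and take $K=\lfloor\rho n/4\rfloor$. The ratio of the error in (ii) to the benchmark is then at least of order $V/\{\sqrt K\log(en/j)\}$. So the last term in (3.1) is sharp up to a logarithm. In particular, for no $\epsilon>0$ does $K=V^{2-\epsilon}$ give a bounded ratio in all models.

The second result shows that deletions cannot replace thinning.

**Theorem 3.3** *For every $K$ and $\epsilon>0$ there are a linear model with normal errors, a linear functional and two dispersion vectors, both with $r_{1,K}(\sigma)\le\epsilon$, for which every estimator satisfies $P\{|\tilde\theta-\theta(m)|\ge1/10\}\ge1/4$ at some parameter value.*

## 4 Examples

Consider first the two dispersion structures studied by Van Keilegom and Wang (2008), written on the logarithmic scale:

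$$\log\sigma(x)=\beta^Tx_{(1)}+g(x_{(2)})\qquad\text{and}\qquad\log\sigma(x)=g(\beta^Tx),$$

where $x\in\mathbb R^d$ and $x_{(2)}$ is scalar. Suppose that $|g|\le n$ and that $g$ has total variation at most $\Lambda$. In the first structure, suppose also that $|\beta^Tx_{(1)}|\le n$ on the design. For every design with $n\ge2$, (A2) then holds with

$$V\le C_\eta(d+\Lambda)\log n.\tag{4.1}$$

To see this, fix an accuracy $\delta$ proportional to $\eta$. Along ordered points, $g$ is within $2\delta$ of a step function with at most $1+\Lambda/\delta$ pieces and values on a $\delta$-grid. The linear part has a $\delta$-net of size $(1+2n/\delta)^d$. The values $\beta^Tx_i$ admit at most $n^{2d}$ orderings. Multiplying these counts gives (4.1).

### 4.1 Partially linear regression

Let $X_i=(W_i,Z_i)$ be i.i.d., with $W_i$ scalar. Let $m(X)=\alpha W+f(Z)$, where $\alpha\in\mathbb R$ and $f\in\mathcal F$. Let $\sigma$ be a positive measurable function, and define

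$$\mathcal I=E\Big[\inf_{c\in\mathbb R}E\{(W-c)^2/\sigma^2(X)\mid Z\}\Big].$$

In regular cases, $1/\mathcal I$ is the efficiency bound under the conditional mean restriction (Chamberlain, 1992).

**Corollary 4.1** *Assume (A1) conditionally on the design, and $0<\mathcal I\le\infty$. Suppose that $\mathcal F$ is uniformly approximated in sup norm, with error $o(n^{-1/2})$, by linear spaces of dimension $o(n)$. Suppose that, with probability tending to one, $(\sigma(X_i))_{i\le n}$ lies in a known set that admits, for every fixed $\eta$, a net as in (A2) with $V=o(\sqrt n)$. Then, for tuning parameters that do not depend on the law of $X$ or on $\sigma$,*

$$\limsup_{n\to\infty}P(\sqrt n\,|\hat\alpha-\alpha|>y)\le2\Phi(-y\sqrt{\mathcal I})\qquad\text{for all }y>0,$$

*where $\Phi$ is the standard normal distribution function.*

The approximation condition holds for Hölder balls on a cube with smoothness above $\dim(Z)/2$, and for additive classes with component smoothness above $1/2$. The law of $X$ needs no density and no moments, and $E(W\mid Z)$ need not be smooth. The function $\sigma$ need not be bounded away from zero or infinity.

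### 4.2 Estimation at a point

In the rest of Section 4, assume (A1) and (A2) with $\eta=1/40$, and take $K=\lceil C^2V^2\rceil$ with $C\ge1$. The factor in (3.1) is then at most 3.

Let $\theta(m)=m(x_0)$, and suppose only that $|m(x_i)-m(x_0)|\le\omega_i$ for known numbers $\omega_i$. Let $J_q(y)$ be the sum of $\sigma_i^{-2}$ over $\{i:\omega_i\le y\}$, with its $q$ largest terms omitted.

**Corollary 4.2** *If $y^2J_q(y)\ge1$ for $q=\lceil8K/\rho\rceil$, then the left side of (3.1) is at most $9y$.*

With $q=0$, this condition describes the known-variance rate. Indeed, if $y^2J_0(y)\le1$ and the errors are normal, the two alternatives $m(x_0)=\pm y$, $m(x_i)=\pm(y-\omega_i)_+$ have Kullback–Leibler divergence at most 2. The estimator therefore finds both the weights and the bandwidth, at the price of $O(V^2)$ observations.

### 4.3 Rates in an arbitrary class

**Corollary 4.3** *Let the design be i.i.d. Suppose that, with probability at least $1/2$, a design of size $n_0$ admits weights with $\operatorname{bias}(a)+\|a\|_\sigma\le r$. If $n\ge16Kn_0/\rho$, then, with probability at least $1-4e^{-K}$ over the design, the left side of (3.1) is at most $6r$.*

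Here the comparison is with the ordinary affine oracle, at a sample size of order $n/V^2$. If $V$ is bounded by a power of $\log n$, every polynomial rate of that oracle is retained up to logarithms, whatever the regression class.

## 5 Discussion

Theorem 3.1 concerns what is statistically possible. The construction searches over exponentially many objects, and its constants are large. It uses the class $\mathcal M$, the tail bound $\kappa$ and a correct dispersion model. A practical algorithm with a comparable guarantee would be valuable.

The benchmark is affine and conditional on the design. This is natural for linear functionals on convex classes, but it can be poor for nonconvex classes such as single-index means. The lower bounds are worst-case statements, and particular dispersion models or smaller error families may cost less than $V^2$ observations. Finally, our argument uses linearity in the responses, so it does not cover median regression.

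## Appendix: Proofs

We write $P_p$ and $E_p$ for probability and expectation under a $p$-thinning $S$ of $\{1,\dots,n\}$.

**Lemma A.1** *Let $\mathcal D$ be a nonempty family of sets, closed under taking subsets. Let $\operatorname{del}(S)$ be the least number of deletions that bring $S$ into $\mathcal D$. For $0<p<q<1$,*

$$P_q(\mathcal D)\,E_p\big[(q/p)^{\operatorname{del}(S)}\big]\le1.$$

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $\mathcal D_0$ and $\mathcal D_1$ consist of the $S\subset\{1,\dots,n-1\}$ with $S\in\mathcal D$ and $S\cup\{n\}\in\mathcal D$, respectively. Put $z=P_q(\mathcal D_1)/P_q(\mathcal D_0)\in[0,1]$.

If $n$ is present, we may either delete it or keep it. The induction hypothesis therefore bounds the product in the lemma by

$$\{1-q(1-z)\}\{1-p+p\min(q/p,1/z)\}.$$

Both for $z\ge p/q$ and for $z<p/q$, the second factor is at most $1+q(1-z)$. So the product is at most one. ∎

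The next proof uses two published inequalities.

- *Kolmogorov's converse inequality* (Ledoux and Talagrand, 1991, Lemma 8.1). For every $\delta>0$ there are $x_\delta,e_\delta>0$ with the following property. If $S$ has variance one and is a sum of independent centered variables bounded by $c$, then $P(S>x)\ge e^{-(1/2+\delta)x^2}$ whenever $x\ge x_\delta$ and $cx\le e_\delta$.
- *Talagrand's inequality* (Talagrand, 1995, Section 4.1). If $Z$ has independent coordinates in $[-\tau,\tau]$ and $\mathcal K$ is convex, then $P(Z\in\mathcal K)\,P\{\operatorname{dist}(Z,\mathcal K)\ge y\}\le e^{-y^2/(16\tau^2)}$.

**Lemma A.2** *There are $\gamma\in(0,1)$ and $k_0$, depending only on $\eta$ and $\kappa$, such that the following holds for $k\ge k_0$. Suppose that a $\gamma$-thinning of a fixed set $A$ supports an $(s,t)$-witness with probability at least $1/2$. Then there is a test based on $Y_A$ that, for all $m\in\mathcal M$ and all errors satisfying (A1),*

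- *rejects with probability at most $e^{-\gamma k}$ if $\sigma\le s$;*
- *accepts with probability at most $e^{-\gamma k}$ if $\sigma\le t\le(1+\eta)\sigma$.*

**Proof.** *Constants.* Let $\varepsilon_i'$ be the centered version of $\varepsilon_i1(|\varepsilon_i|\le\tau/2)$, and let $\varepsilon_i''=\varepsilon_i-\varepsilon_i'$. By (A1), we can choose $\tau=\tau(\eta,\kappa)\ge1$ so that $\operatorname{Var}(\varepsilon_i'')\le\eta^2$. Then $|\varepsilon_i'|\le\tau$, and the standard deviation of $\varepsilon_i'$ lies in $[1-\eta,1]$. Put

$$\delta=\frac{\eta^2}{128\tau^2},\qquad x=\zeta\sqrt k,\qquad M=\lceil e^{x^2/2}\rceil,\qquad\gamma=\min\Big(\frac{\delta^2}4,\ \eta\zeta,\ \frac{\delta\zeta^2}2\Big).$$

Here $\zeta\le\delta/2$ is a sufficiently small constant depending on $\eta$ and $\kappa$. We choose $k_0$ last.

Let $Z$ be any of $\varepsilon,\varepsilon',\varepsilon''$. Taylor expansion gives $\log Ee^{zZ_i}\le z^2EZ_i^2/2+C_\kappa|z|^3$ for $|z|\le1/C_\kappa$. Suppose that $\|w\|_2\le4$, $\|w\|_\infty\le4/\sqrt k$ and $\operatorname{Var}(w^TZ)\le\nu^2$, where $\nu\ge\eta$. For $0\le y\le2$, Chernoff's bound with parameter $yx/\nu^2$ gives

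$$P(w^TZ>yx)\le\exp\Big\{-x^2\Big(\frac{y^2}{2\nu^2}-\delta\Big)\Big\}.\tag{A.1}$$

Indeed, the cubic terms sum to at most $C_{\eta,\kappa}\zeta x^2$, which is below $\delta x^2$ for small $\zeta$.

*The test.* We construct witnesses $u_1,\dots,u_M$, supported on $A$, with

$$\sum_it_i^2|u_{ji}u_{li}|\le\delta\qquad(j\ne l).\tag{A.2}$$

Let $I$ be a $\gamma$-thinning of $A$ and let $u$ be a fixed witness. The numbers $kt_i^2u_i^2$ lie in $[0,1]$ and sum to $k$. Since $e^z-1\le2z$ on $[0,1]$,

$$P\Big(\sum_{i\in I}t_i^2u_i^2>\delta^2\Big)\le e^{-k\delta^2+2\gamma k}\le e^{-k\delta^2/2}.$$

For large $k$ we have $Me^{-k\delta^2/2}<1/2$. Hence, given fewer than $M$ witnesses, some $I$ supports a witness and satisfies $\sum_{i\in I}t_i^2u_i^2\le\delta^2$ for each of the given ones. Add a witness supported on this $I$. The Cauchy–Schwarz inequality gives (A.2).

We reject when $\max_ju_j(Y)>(1-6\eta)x$. Put $w_j=(\sigma_iu_{ji})_i$. By (2.1), $|u_j(Y)-w_j^T\varepsilon|\le\eta x$.

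*The case $\sigma\le s$.* Rejection requires $w_j^T\varepsilon>(1-7\eta)x$ for some $j$. Apply (A.1) with $y=1-7\eta$ and $\nu=1-8\eta$, noting that $y/\nu\ge1+\eta$. The rejection probability is at most $Me^{-(1/2+\eta-\delta)x^2}\le2e^{-\delta x^2}$.

*The case $\sigma\le t\le(1+\eta)\sigma$.* The standard deviation of $w_j^T\varepsilon'$ lies in $[1-2\eta,1]$. Let $S_j$ be its standardized version, and let $E_j=\{S_j>x\}$. By (A.2), the correlations between the $S_j$ are at most $4\delta$. The summands of $S_j$ are bounded by $2\tau/\sqrt k$, so Kolmogorov's inequality applies for small $\zeta$ and large $k$. Together with (A.1), applied to $S_j$ and to $S_j+S_l$, it gives

$$e^{-(1/2+\delta)x^2}\le P(E_j)\le e^{-(1/2-\delta)x^2},\qquad P(E_j\cap E_l)\le e^{-(1-5\delta)x^2}\quad(j\ne l).$$

Since $M\ge e^{x^2/2}$,

$$P\Big(\bigcup_jE_j\Big)\ge\frac{\{\sum_jP(E_j)\}^2}{\sum_{j,l}P(E_j\cap E_l)}\ge\tfrac12e^{-7\delta x^2}.$$

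Let $\mathcal K=\{z:\max_jw_j^Tz\le(1-3\eta)x\}$. Since $\|w_j\|_2\le1$, the distance from $\varepsilon'$ to $\mathcal K$ is at least $\eta x$ on $\bigcup_jE_j$. Talagrand's inequality yields

$$P(\varepsilon'\in\mathcal K)\le2e^{7\delta x^2-8\delta x^2}=2e^{-\delta x^2}.$$

By (A.1) with $\nu=\eta$ and $y=2\eta$, we have $\min_jw_j^T\varepsilon''\ge-2\eta x$ except with probability $2e^{-x^2}$. If this holds and $\varepsilon'\notin\mathcal K$, the test rejects.

Both error probabilities are thus at most $4e^{-\delta\zeta^2k}$, which is below $e^{-\gamma k}$ for large $k$. ∎

The third lemma is deterministic. Put

$$R=\max\Big\{4\hat v\sqrt{L/N},\ \frac{2\hat b}{\gamma\sqrt k}\Big\}.$$

**Lemma A.3** *For compatible $t,t'$, the vector $a_l(t,t')$ is well defined, and*

$$|a_l(t,t')|_{\hat s\vee t\vee t'}\le\frac R{4\sqrt k},\qquad\|a_l(t,t')-a_l(t,t)\|_t\le R.$$

**Proof.** Let $|T|\le100k$, and let $a$ attain $Q(T_0\cup T)$. Since $|T_0\cup T|\le K/2$, we have $\|a\|_{\hat s}^2\le L\hat v^2$. The vector $a^*$ has minimal norm in a convex set that contains $a$, so

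$$\|a-a^*\|_{\hat s}^2\le Q(T_0\cup T)-Q(T_0)\le L\hat v^2/N.$$

Therefore

$$\text{for any }100k\text{ or fewer indices, some member of }\mathcal A_l\text{ vanishes on them.}\tag{A.3}$$

Let $\mathcal A'$ consist of the members of $\mathcal A_l$ that vanish on $T_t\cup T_{t'}$. This union meets $B_l$ in at most $2k$ indices, so $\mathcal A'$ is nonempty, compact and convex. If $u$ is a difference of two members of $\mathcal A_l$, the first and third terms in (2.3), with $s=\hat s$, are at most $R$.

Write $w=\hat s\vee t\vee t'$, $a=a_l(t,t')$ and $\mu=|a|_w$. We may assume $\mu>0$. Then $w_i|a_i|=\mu$ at no fewer than $48k$ indices. Otherwise (A.3) would provide a member of $\mathcal A'$ vanishing at all such indices, and a small move towards it would reduce $|a|_w$.

Let $D$ consist of $48k$ of these indices. Let $a'$ minimize $|\cdot|_w$ over the members of $\mathcal A'$ that vanish on $D$, with minimum $\mu'\ge\mu$. Since $2k+48k+48k\le100k$, the same argument shows that $w_i|a_i'|=\mu'$ at no fewer than $48k$ indices.

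Put $u=a-a'$ and $y=\max(\mu,\mu'-\mu)$. Then $|u|_w\le\mu+\mu'\le3y$, while $w_i|u_i|\ge y$ at no fewer than $48k$ indices. At $16k$ of them, $w$ coincides with one and the same $t''\in\{\hat s,t,t'\}$. Hence

$$\|u\|_{t''}\ge4y\sqrt k>\sqrt k\,|u|_w.$$

The vector $u$ is supported on an $(\hat s,t'')$-clean set, and $\|u\|_{t''}$ exceeds the middle term of (2.3). It follows that $4y\sqrt k\le R$, which proves the first bound.

Finally, $u=a_l(t,t')-a_l(t,t)$ is supported on an $(\hat s,t)$-clean set, and the first bound gives $|u|_{\hat s\vee t}\le R/(2\sqrt k)$. The second bound now follows from (2.3). ∎

**Proof of Theorem 3.1.** Let $\mathcal G$ be the sigma-field generated by the split and $Y_A$. We first establish three $\mathcal G$-measurable properties.

*(a) The candidate $t^*$ survives.* By Lemma A.2, this fails with probability at most $e^{V-\gamma k}$.

*(b) For every survivor $s$, every double block can be made $(s,t^*)$-clean by at most $k$ deletions.* Fix $s$, and let $\mathcal D$ be the family of $(s,t^*)$-clean sets. A double block is a $2p$-thinning of $\{1,\dots,n\}$. A $\gamma$-thinning of $A$ is a $q$-thinning of $\{1,\dots,n\}$, with $q=\gamma\eta\ge4p$. By Lemma A.1,

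$$P_q(\mathcal D)\,P_{2p}(\operatorname{del}>k)\le2^{-k}.$$

So one of the two factors is at most $2^{-k/2}$. If it is the second, all double blocks can be cleaned except with probability $L2^{-k/2}$. If it is the first, Markov's inequality shows that $A$ satisfies the hypothesis of Lemma A.2 except with probability $2^{1-k/2}$. The candidate $s$ is then rejected except with probability $e^{-\gamma k}$. Summing over $s$, property (b) fails with probability at most $e^V(L2^{-k/2}+e^{-\gamma k})$.

*(c) If $(b,v)$ attains $r_{\rho,K}(\sigma)$, then $(b,(1+3\eta)v)$ is certified for $t^*$.* Let $\mathcal D$ now be the family of sets that, after some deletion of at most $K/2$ indices, support no vector satisfying (2.2). If $\mathcal D$ is nonempty, attainability gives $P_\rho(\operatorname{del}>K/2)\ge1/2$. Since $p/\rho\ge1+\eta$, Lemma A.1 shows that no block lies in $\mathcal D$, except with probability $2L(1+\eta)^{-K/2}$. Moreover, a vector satisfying (2.2) has

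$$\|a\|_{t^*}\le\frac{(1+\eta)v}{\sqrt\rho}=\frac{1+\eta}{1-\eta}\sqrt L\,v\le(1+3\eta)\sqrt L\,v.$$

For large $C_0$, properties (a)–(c) hold on an event $\mathcal E_1\in\mathcal G$ of probability at least $1-e^{-V}/2$. On this event (3.2) holds and $t^*$ is compatible. Define $a_l=a_l(t^*,t^*)$ and $\hat a=L^{-1}\sum_la_l$ on $\mathcal E_1$, and put $\hat a=0$ elsewhere.

*The variance.* The vector $u=a_{2l-1}-a_{2l}$ is supported on an $(\hat s,t^*)$-clean set. It satisfies $\|u\|_{\hat s}\le\sqrt{2L}\,\hat v$, $h(u)\le2\hat b$ and $|u|_{\hat s\vee t^*}\le R/(4\sqrt k)$. Since the blocks are disjoint, (2.3) gives

$$\|\hat a\|_\sigma^2\le\frac1{L^2}\sum_{l=1}^{L/2}\|a_{2l-1}-a_{2l}\|_{t^*}^2\le\max\Big\{\frac{\hat v}{1-8\eta},R\Big\}^2.\tag{A.4}$$

Lemma A.3 also gives $|\hat a|_\sigma\le R$.

*The remainder.* Since $a_l(t,t')$ is symmetric in $t$ and $t'$,

$$\min_{t'}\hat\theta_{a_l(t^*,t')}\le\min_t\max_{t'}\hat\theta_{a_l(t,t')}\le\max_{t'}\hat\theta_{a_l(t^*,t')}.$$

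All these affine estimators have bias at most $\hat b$. With $u^{l,t'}=a_l(t^*,t')-a_l$, it follows that

$$\Big|\hat\theta-\theta(m)-\sum_i\hat a_i\sigma_i\varepsilon_i\Big|\le\hat b+\max_{l,t'}\Big|\sum_iu_i^{l,t'}\sigma_i\varepsilon_i\Big|.\tag{A.5}$$

The vectors $u^{l,t'}$ are $\mathcal G$-measurable and vanish on $A$. By Lemma A.3, they satisfy $\|u\|_\sigma\le R$ and $|u|_\sigma\le R/\sqrt k$. Conditionally on $\mathcal G$, Bernstein's inequality bounds each sum in absolute value by $C_\kappa R(\sqrt y+y/\sqrt k)$, except with probability $2e^{-y}$.

Take $y=2V+\log(4L)$, which is at most $k$ for large $C_0$. There are at most $Le^V$ sums. Hence, on an event $\mathcal E\subset\mathcal E_1$ of probability at least $1-e^{-V}$, the maximum in (A.5) is at most $C_1R\sqrt V$. Here $C_1\ge1$ depends on $\eta$ and $\kappa$, but not on $C_0$.

*Conclusion.* Since $N\ge K/(400k)$,

$$C_1R\sqrt V\le\frac{2C_1}{\gamma\sqrt{C_0}}\,\hat b+80\,C_1\hat v\sqrt{LkV/K}.$$

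Choose $C_0$ so large that the coefficient of $\hat b$ is at most $\eta$. The right side is then at most $\Delta$ for large $C$. As $(1-8\eta)^{-1}\le1+10\eta$, (A.4) and (A.5) give (3.3) and (3.4).

By Minkowski's inequality, conditionally on $\mathcal G$, the root mean square of $(\hat\theta-\theta(m))1_{\mathcal E}$ is at most $\hat b+(1+10\eta)\hat v+2\Delta$ on $\mathcal E_1$, and zero elsewhere. Now use (3.2) and $(1+10\eta)(1+3\eta)\le1+14\eta$, and enlarge $C$, to obtain (3.1). ∎

**Proof of Theorem 3.2.** Put $\epsilon=j/(8n)$, $\vartheta=\epsilon/(1-\epsilon)$ and $M=2n$. Define two laws:

- $F$ puts mass $(1\pm\vartheta)^2/8$ at $\pm2$ and the rest at $0$.
- $G$ puts mass $1/2$ at $-2$ and mass $1/4\pm(1+\vartheta)/(2M)$ at $\pm M$.

Both have mean $\vartheta$. Their variances are $1$ and $\Gamma^2=2+M^2/2-\vartheta^2$. After standardization both are supported in $[-3,3]$, so (A1) holds with $\kappa=5$.

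Let $x_i=(1,i,\dots,i^{2j})$. Let $g=1$ on $(-\infty,0)$ and $g=\Gamma$ on $[0,\infty)$. For each $T$ with $|T|\le j$, take the $\beta$ for which $\beta^Tx_i=-\prod_{l\in T}(i-l)^2$. Then $\sigma_i=\Gamma$ exactly when $i\in T$. There are at most $(en/j)^j$ such sets.

With probability at least $1/2$, a $\rho$-thinning contains at least $\lfloor3\rho n/4\rfloor$ indices with $\sigma_i=1$. At least $\rho n/4$ of them remain after $K$ deletions. Averaging the corresponding responses proves (i).

For (ii), put each index in $T$ independently with probability $\epsilon$, so that $P(|T|>j)\le1/8$. Under $\theta=\vartheta$, draw $Y_i$ from $G$ if $i\in T$ and from $F$ otherwise. Under $\theta=-\vartheta$, use the reflected laws.

Since $(1-\epsilon)\vartheta=\epsilon$, the mixture $(1-\epsilon)F+\epsilon G$ gives equal mass to $2$ and $-2$. It differs from its reflection only at $\pm M$. The two joint laws are therefore within $n\epsilon(1+\vartheta)/M\le1/8$ in total variation, so the error probabilities of any test sum to at least $7/8$. If (ii) failed, the sign of $\tilde\theta$ would give a test with sum at most $2(1/4+1/8)=3/4$. ∎

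**Proof of Theorem 3.3.** Let $U$ be the $l$th tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-\mathrm{Id}$, and let $q=4^l$. Then $U$ is symmetric and orthogonal, has entries $\pm q^{-1/2}$, and fixes $e=q^{-1/2}\mathbf 1$. Observe

$$Y'=\mu+\sigma'\varepsilon',\qquad Y''=U\mu+\sigma''\varepsilon'',\qquad\mu\in\mathbb R^q,$$

with standard normal errors. Let $\theta=e^T\mu$, and let $(\sigma',\sigma'')$ be $(\tau,1)$ or $(1,\tau)$, where $\tau=q^{-1/2}$. The two cases are symmetric.

In the first case, use the weights $(e-Uy,y)$, which are unbiased for every $y$. Making them vanish at $K$ given indices imposes $K$ linear equations on $y$, with right sides $0$ or $q^{-1/2}$. The Gram matrix of these equations has smallest eigenvalue at least $1-K/\sqrt q$, which is at least $1/2$ for large $q$. So there is a solution with $\|y\|_2^2\le2K/q$, and $r_{1,K}\to0$ as $q\to\infty$.

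Now draw $\mu$ from $N(0,\lambda\,\mathrm{Id})$, and let $D=Y'-UY''$. As $\lambda\to\infty$, in both cases the law of $(Y',D)$ is within $o(1)$ in total variation of $N(0,\lambda\,\mathrm{Id})\otimes N(0,(1+\tau^2)\mathrm{Id})$. In the first case $\theta-e^TY'$ is $N(0,\tau^2)$. In the second, $\theta-e^TY'+e^TD$ is $N(0,\tau^2)$.

Suppose the assertion fails. For large $q$ and then large $\lambda$, each of the events $|\tilde\theta-e^TY'|\le1/8$ and $|\tilde\theta-e^TY'+e^TD|\le1/8$ has probability at least $0.7$ under the common law. Thus $P(|e^TD|\le1/4)\ge0.4$. But $e^TD$ is normal with variance at least one, so this probability is at most $0.2$. ∎

**Proof of Corollary 4.1.** Let the approximating spaces have dimension $q_n$ and error $\delta_n>0$. Choose $\bar b=o(n^{-1/2})$ with $\bar b/\delta_n\to\infty$. We may assume $V\to\infty$. Letting $\eta\to0$ slowly enough, we can choose $K$ so that

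$$CV/\sqrt K\to0,\qquad q_n+K\log(en/K)=o(\rho n).$$

Fix $M$, and let $G=\{|W|\le M,\ 1/M\le\sigma(X)\le M\}$. Put

$$\pi(Z)=\frac{E(1_GW\sigma^{-2}\mid Z)}{E(1_G\sigma^{-2}\mid Z)},\qquad\psi=1_G\,\frac{W-\pi(Z)}{\sigma^2},$$

with $0/0=0$. Then $\psi$ is bounded, $E(\psi\mid Z,1_G)=0$, and $E\psi W=E\psi^2\sigma^2=:\mathcal I_M$.

For almost every $z$, the functions $c\mapsto E\{1_G(W-c)^2\sigma^{-2}\mid Z=z\}$ increase with $M$, and are continuous and eventually coercive. By compactness of their level sets, their minima increase to the infimum of the limit. Hence $\mathcal I_M\uparrow\mathcal I$. Take $M$ so large that $\mathcal I_M>0$.

For $|T|\le K$, let $S=\{i\in I\setminus T:X_i\in G\}$. Let $\Pi_S$ be the Euclidean projection onto the approximating space restricted to $S$. Condition on $I$ and on all $(Z_i,1_G(X_i))$. Hoeffding's inequality, a $1/2$-net of the unit sphere of this space and a union bound over $T$ give

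$$\max_T\|\Pi_S\psi_S\|_2^2=O_P\{q_n+K\log(en/K)\}=o_P(\rho n).$$

Put $\tilde\psi=\psi_S-\Pi_S\psi_S$. Uniformly in $T$, both $\sum_i\tilde\psi_iW_i$ and $\|\tilde\psi\|_\sigma^2$ equal $\rho n\{\mathcal I_M+o_P(1)\}$, and $\|\tilde\psi\|_1=O_P(\rho n)$. The weights $a=\tilde\psi/\sum_i\tilde\psi_iW_i$ therefore have bias $O_P(\delta_n)$ and satisfy $\rho\|a\|_\sigma^2=\{1+o_P(1)\}/(n\mathcal I_M)$.

These statements hold in probability jointly over the design and $I$. Conditioning on the design and letting $M\to\infty$ gives $\sqrt n\,r_{\rho,K}(\sigma)\le\mathcal I^{-1/2}+o_P(1)$. By Theorem 3.1,

$$\sqrt n(\hat\alpha-\alpha)=\sqrt n\sum_i\hat a_i\sigma_i\varepsilon_i+o_P(1),$$

with $n\|\hat a\|_\sigma^2\le1/\mathcal I+o_P(1)$ and $\sqrt n\,|\hat a|_\sigma=o_P(1)$. Lyapunov's theorem, applied conditionally, completes the proof. ∎

**Proof of Corollary 4.2.** Use only the indices with $\omega_i\le y$. Let $\tau$ be the $q$th largest of their precisions $\sigma_i^{-2}$. Put $\tau_i=\min(\sigma_i^{-2},\tau)$ and $J=\sum_i\tau_i$, so that $J\ge\max(q\tau,y^{-2})$.

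By Chebyshev's inequality, $\sum_{i\in I}\tau_i\ge\rho J/2$ with probability at least $1-4/(\rho q)\ge1/2$. Any $K$ deletions remove at most $K\tau\le\rho J/8$ from this sum. On the remaining indices, take weights proportional to $\tau_i$ that sum to one. Their bias is at most $y$, and $\rho\|a\|_\sigma^2\le4/J\le4y^2$. Hence $r_{\rho,K}(\sigma)\le3y$. ∎

**Proof of Corollary 4.3.** Except with probability $e^{-\rho n/8}\le e^{-K}$, the set $I$ contains $8K$ disjoint groups of size $n_0$. Each group, independently, admits the stated weights with probability at least $1/2$. By Hoeffding's inequality, at least $2K$ groups do so, except with probability $e^{-K}$. Any $K$ deletions leave one of these groups intact.

The joint failure probability is at most $2e^{-K}$. By Markov's inequality, $(r,r)$ is attainable except on a set of designs of probability $4e^{-K}$. ∎
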